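\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Spherical unfolding overestimates the number of particles\\ for every non-spherical shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a system of randomly oriented 3D particles is cut by a plane, and that the observed profile areas are unfolded as if the particles were balls. We ask in which direction this errs when they are not. We prove that the number of particles per unit volume is then always overestimated, whatever the sizes and shapes of the particles. They only need to be connected. The result follows from a comparison of section distributions, valid in every dimension: at given mean width, the ball has the largest random hyperplane section in the increasing concave order. From dimension three on, it also has the largest median section. For convex particles in space, the relative excess in the count is at least a constant times the squared relative Hausdorff distance to a ball, and this exponent is optimal. For polyhedra the classical estimator diverges logarithmically in the sample size.
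\end{abstract}

\section{Introduction}
Wicksell's corpuscle problem \cite{Wicksell1925} concerns balls hidden in an opaque medium, of which only the circular profiles in a plane can be seen. Its solution gives the size distribution of the balls, and also their expected number $N_V$ per unit volume. If $N_A$ is the expected number of profiles per unit area and $D$ is the diameter of a typical profile, then
\begin{equation}\label{saltykov}
N_V=\frac{2}{\pi}N_A\,\EE\left(\frac1D\right).
\end{equation}
This is the formula of Saltykov and Fullman, see \cite{Fullman1953,Davtian2000}. Cells, pores and grains are rarely balls. In practice one therefore often replaces each profile by a disc of equal area, and then proceeds as in the spherical case.

Van der Jagt, Jongbloed and Vittorietti \cite{JJV2024} avoid this approximation for particles which are all similar to a known convex body $K$. They write an observed area as a product of two independent variables: a squared length-biased size, and the area of a random section of $K$. It follows from this product structure that using the wrong shape multiplies the inferred number of particles by a constant, which does not depend on the size distribution. We study this constant when the assumed shape is the ball, and we denote it by $W(K)$. One might expect that some shapes are counted too often and others too rarely. Is there a shape with $W(K)<1$?

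Ellipsoidal particles were treated in \cite{Wicksell1926,CruzOrive1976}, and analogues of (\ref{saltykov}) for cylinders and spheroids are derived in \cite{DeHoff1961}. Counting without assumptions on shape is done with pairs of sections \cite{Sterio1984}. We know of no earlier result on the sign of the error in (\ref{saltykov}) for general shapes. Geometrically, the question is an isoperimetric problem for a negative moment of the section area. The inequalities of Schneider \cite{Schneider1985} and the conjectures of Baernstein and Loss \cite{BaernsteinLoss1997} concern positive powers.

The closest earlier results are about chords. For a smooth convex body in the plane, the analogue of $W$ is a multiple of the M\"obius invariant energy of O'Hara and Solanes \cite{OHaraSolanes2015}, and their lower bound for this energy shows that the disc minimizes it. Their approach rests on conformal geometry and does not address section areas. Chord moments of order between 0 and 1 are fractional perimeters. The ball maximizes these at given mean width \cite{LiuLuSun2026} and at given surface area \cite{FanLiZhang2026}. The planar case is due to Frank and Ivanisvili and to Lin et al., see the account in \cite{FanLiZhang2026}.

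Our main result is that $W\geq1$ for every particle, with equality only for balls (Theorem \ref{count_theorem}). Hence the right-hand side of (\ref{saltykov}) is a sharp upper bound for $N_V$ in any isotropic particle system. It is obtained from a comparison with the ball which covers all convex non-increasing functions of the section volume, in every dimension (Theorem \ref{order_theorem}). Below the median we compare the distribution functions themselves (Theorem \ref{quantile_theorem}). We also prove a stability estimate of optimal order (Theorem \ref{stability_theorem}), and find the rate of divergence for polyhedra (Theorem \ref{polyhedra_theorem}).

Notation is fixed in section \ref{section_preliminaries}, and the factor $W$ is derived in section \ref{section_factor}. Section \ref{section_symmetrization} describes the symmetrization on which the proofs rely. Section distributions are compared in section \ref{section_comparison}, and the overestimation is proven in section \ref{section_count}. Stability and polyhedra are the subjects of sections \ref{section_stability} and \ref{section_polyhedra}. We close with some remarks in section \ref{section_conclusion}.

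\section{Preliminaries}\label{section_preliminaries}
We work in $\RR^d$ with $d\geq2$. The stereological case is $d=3$. For the standard facts on convex bodies used below we refer to \cite{Schneider2014}. Let $V_j$ denote $j$-dimensional volume, and let $\kappa$ be the volume of the unit ball in $\RR^{d-1}$. The uniform probability measures on $S^{d-1}$ and on $S^{d-1}\cap\theta^\perp$ are denoted by $\sigma$ and $\sigma_\theta$. For $\theta\in S^{d-1}$ and $s\in\RR$ set $T_{\theta,s}=\{x:\langle x,\theta\rangle=s\}$. A convex body $K$ has support function $h_K(v)=\max_{x\in K}\langle x,v\rangle$ and mean width $\bar b(K)=2\int h_K\dd\sigma$. Its Steiner point $d\int h_K(v)v\dd\sigma(v)$ belongs to $K$ and moves with $K$ under translations.

By a \emph{particle} we mean a compact connected set $X$ with non-empty interior. By connectedness, a hyperplane hits $X$ if and only if it hits the convex hull $\conv X$. We put $\bar b(X)=\bar b(\conv X)$.

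\begin{definition}[Section distribution]
An isotropic uniformly random (IUR) hyperplane hitting $X$ is $T=T_{\Theta,S}$, where $(\Theta,S)$ has density $1/\bar b(X)$ with respect to $\mathrm{d}\sigma(\theta)\dd s$ on the set $\{X\cap T_{\theta,s}\neq\emptyset\}$. We write $Z_X=V_{d-1}(X\cap T)$, and $G_X$ for the distribution function of $Z_X$.
\end{definition}

Fubini's theorem gives $\EE(Z_X)=V_d(X)/\bar b(X)$. For the unit ball, the radius of an IUR section is distributed as $\sqrt{1-U^2}$, where $U$ is uniform on $(0,1)$.

For a non-empty compact convex set $M\subset T_{\theta,s}$, let $\rho(M)=\int h_M\dd\sigma_\theta$ be half of its mean width within the hyperplane. If $d=3$, this is the perimeter of $M$ divided by $2\pi$. Urysohn's inequality states that
\begin{equation}\label{urysohn}
V_{d-1}(M)\leq\kappa\rho(M)^{d-1}.
\end{equation}
Finally, let $J=(-\pi/2,\pi/2)$. We need two measures on $J$: the probability measure $\nu$ with density proportional to $\cos^{d-2}\alpha$, and the infinite measure
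\[
\mathrm{d}\mu(\alpha)=\frac{\mathrm{d}\alpha}{\sin^2\alpha}.
\]
If $\theta$ is fixed and $u\sim\sigma_\theta$ and $\alpha\sim\nu$ are independent, then $u\cos\alpha+\theta\sin\alpha$ has distribution $\sigma$. Note also that $\int_J(1-\cos\alpha)\dd\mu=2$.

\section{Derivation of the counting factor}\label{section_factor}
Consider a stationary and isotropic system of particles in $\RR^3$, with intensity $N_V\in(0,\infty)$ and typical particle $\Xi$. Both the size and the shape of $\Xi$ may be random. We assume that $\EE\,\bar b(\Xi)<\infty$. A profile is the non-empty intersection of one particle with a fixed plane, and $A\sim F_A$ denotes the area of a typical profile. Campbell's theorem \cite{Chiu2013} and isotropy give, for measurable $\varphi\geq0$:
\begin{equation}\label{campbell}
N_A\,\EE\,\varphi(A)=N_V\,\EE\left(\bar b(\Xi)\int\varphi\dd G_\Xi\right).
\end{equation}
In particular, $N_A=N_V\EE\,\bar b(\Xi)$ and $N_A\EE(A)=N_V\EE\,V_3(\Xi)$.

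In the model of \cite{JJV2024}, $\Xi$ is a randomly rotated copy of $\Lambda K$, for a fixed convex body $K$ and a random size $\Lambda$. Equation (\ref{campbell}) then gives the product representation in section 3 of that paper:
\begin{equation}\label{product}
A\overset{d}{=}Z_K\Lambda_b^2.
\end{equation}
Here $\Lambda_b$ is independent of $Z_K$ and has the length-biased distribution of $\Lambda$, so that $\EE(1/\Lambda_b)=1/\EE(\Lambda)$.

\begin{definition}[Counting factor]
The counting factor of a particle $X\subset\RR^d$ is
\[
W(X)=\frac{\bar b(X)}{\pi}\,\EE\left((Z_X/\kappa)^{-1/(d-1)}\right)\in(0,\infty].
\]
\end{definition}

The counting factor is invariant under similarities. For a ball it equals $\frac2\pi\int_0^1(1-u^2)^{-1/2}\dd u=1$. For $d=3$ it is $\bar b(X)\EE(Z_X^{-1/2})/\sqrt\pi$. Let $N_V^*$ be the value returned by (\ref{saltykov}) when $D$ is the equivalent diameter $2\sqrt{A/\pi}$. By (\ref{campbell}):
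\begin{equation}\label{apparent}
N_V^*=\frac{N_A}{\sqrt\pi}\,\EE\left(A^{-1/2}\right)=N_V\,\EE\,W(\Xi).
\end{equation}
Thus, spherical unfolding counts a particle of shape $X$ on average $W(X)$ times.

\begin{example}[Ellipsoids]\label{ellipsoid_example}
Let $K\subset\RR^3$ be a centered ellipsoid with semi-axes $a_1,a_2,a_3$. Then
\[
\area(K\cap T_{\theta,s})=\pi r_0(\theta)^2\left(1-\frac{s^2}{h_K(\theta)^2}\right),\qquad r_0(\theta)^2=\frac{a_1a_2a_3}{h_K(\theta)}.
\]
The planes with normal $\theta$ produce the same areas as they do for a ball of radius $r_0(\theta)$, and $h_K(\theta)/r_0(\theta)$ times as many of them. An isotropic system of copies of $K$ therefore has the same $N_A$ and $F_A$ as a suitable system of balls, cf.\ \cite{Wicksell1926}. The areas alone cannot reveal that the spherical model is wrong. The counting factor is
\[
W(K)=(a_1a_2a_3)^{-1/2}\int h_K^{3/2}\dd\sigma.
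\]
For semi-axes $1,1,t$ we obtain, as $t\to1$:
\begin{equation}\label{spheroid}
W(K)=t^{-1/2}\int_0^1\left(1+(t^2-1)u^2\right)^{3/4}\dd u=1+\tfrac{3}{10}(t-1)^2+O(|t-1|^3).
\end{equation}
\end{example}

For general $X\subset\RR^3$, Jensen's inequality combined with Urysohn's inequality $V_3(X)\leq\pi\bar b(X)^3/6$ only yields $W(X)\geq\sqrt6/\pi\approx0.78$. To determine the sign of the error we need more information on $Z_X$ than its mean.

\section{Symmetrization of the particle}\label{section_symmetrization}
In this section $K\subset\RR^d$ is a convex body with $\bar b(K)=2$. For each direction $\theta$ we average $K$, in the Minkowski sense, over all orthogonal maps fixing $\theta$. This is the classical Minkowski--Blaschke symmetrization, see \cite{BGG2017}. We only need the meridian section of the resulting body of revolution. Define
\[
h_\theta(a,b)=\int h_K(au+b\theta)\dd\sigma_\theta(u),\qquad(a,b)\in\RR^2.
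\]
This function is sublinear, and it is even in $a$. Hence it is the support function of a planar convex body of the form
\[
L_\theta=\{(x,s):s\in I_\theta,\ |x|\leq r_\theta(s)\},\qquad I_\theta=[-h_K(-\theta),h_K(\theta)].
\]
Note that $I_\theta$ is the set of all $s$ for which $T_{\theta,s}$ hits $K$. Given an IUR hyperplane $T=T_{\Theta,S}$ hitting $K$, set $R_K=r_\Theta(S)$. The following lemma expresses the known fact that this symmetrization enlarges the sections orthogonal to the axis.

\begin{lemma}\label{domination_lemma}
We have $Z_K\leq\kappa\rho(K\cap T)^{d-1}\leq\kappa R_K^{d-1}$, with equalities if $K$ is a ball.
\end{lemma}

\begin{proof}
Let $s\in I_\theta$ and $M=K\cap T_{\theta,s}$. Since $h_K\geq h_M$, we have $h_\theta(a,b)\geq|a|\rho(M)+bs$ for all $(a,b)$. Hence $(\rho(M),s)\in L_\theta$, which means that $\rho(M)\leq r_\theta(s)$. Now apply (\ref{urysohn}). If $K$ is a ball, then $L_\theta$ is a unit disc and both steps are equalities.
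\end{proof}

Next we parameterize the boundary of $L_\theta$ by its normal. For $\alpha\in J$ define
\[
k_\theta(\alpha)=h_\theta(\cos\alpha,\sin\alpha),\qquad x_\theta(\alpha)=\partial_a^+h_\theta(\cos\alpha,\sin\alpha),\qquad q_\theta(\alpha)=\frac{x_\theta(\alpha)}{\cos\alpha},
\]
where $\partial_a^+$ is the right partial derivative. These functions are jointly measurable in $(\theta,\alpha)$. The number $x_\theta(\alpha)$ is the largest first coordinate of a point of $L_\theta$ with outer normal $(\cos\alpha,\sin\alpha)$. Therefore
\[
0\leq x_\theta(\alpha)\leq m_\theta:=k_\theta(0)=\max_s r_\theta(s).
\]
For a ball we have $q_\theta\equiv1$ and $m_\theta=1$. In general $k_\theta$ is Lipschitz, and for almost all $\alpha$:
\begin{equation}\label{x_formula}
x_\theta=k_\theta\cos\alpha-k_\theta'\sin\alpha,\qquad\text{that is,}\qquad\left(\frac{k_\theta}{\sin\alpha}\right)'=-\frac{x_\theta}{\sin^2\alpha}.
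\end{equation}
The normalization $\bar b(K)=2$ means that for every $\theta$:
\begin{equation}\label{width}
\int_Jk_\theta\dd\nu=1.
\end{equation}

\begin{lemma}\label{identities_lemma}
The following identities hold.
\begin{enumerate}
\item Average over directions: for every $\alpha\in J$,
\[
\int k_\theta(\alpha)\dd\sigma(\theta)=\int m_\theta\dd\sigma(\theta)=1,\qquad\int x_\theta(\alpha)\dd\sigma(\theta)=\cos\alpha.
\]
\item Change of variables: for almost all $\theta$ and all $\Psi\in C^1[0,\infty)$,
\[
\int_{I_\theta}\Psi'(r_\theta(s))\dd s=\int_J\big(\Psi(m_\theta)-\Psi(x_\theta(\alpha))\big)\dd\mu(\alpha).
\]
\item Conservation of mean width: set $y_\theta(\alpha)=1+(q_\theta(\alpha)-1)\cos^d\alpha$. For almost all $\theta$, the function $y_\theta-m_\theta$ is $\mu$-integrable and
\[
\int_J(y_\theta-m_\theta)\dd\mu=0.
\]
\end{enumerate}
\end{lemma}

These identities are verified in Appendix \ref{appendix_proofs}. No smoothness of $K$ is required.

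\section{Comparison of section distributions}\label{section_comparison}
In this section we compare a particle with the ball of equal mean width. A non-increasing function $\varphi$ on $(0,\infty)$ is extended by $\varphi(0)=\varphi(0+)$, which may be infinite.

\begin{theorem}[Increasing concave order]\label{order_theorem}
Let $X\subset\RR^d$ be a particle and let $B$ be a ball with $\bar b(B)=\bar b(X)$. For every convex non-increasing $\varphi:(0,\infty)\to\RR$:
\[
\EE\,\varphi(Z_X)\geq\EE\,\varphi(Z_B).
\]
In particular, $\int_0^zG_X(t)\dd t\geq\int_0^zG_B(t)\dd t$ for all $z>0$.
\end{theorem}

The choice $\varphi(z)=-z$ is Urysohn's inequality in $\RR^d$. In the proof we expand around the ball, separately in each direction, and the linear term disappears upon averaging over directions. A directional comparison with the first variation at the ball is also used in \cite{FanLiZhang2026}, there for rearranged chord lengths. In our case the expansion has two remainders of opposite sign. The main point is that conservation of mean width allows one to absorb the other.

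\begin{proof}
By scaling we may assume that $K=\conv X$ has mean width 2. Suppose first that $\varphi\in C^1[0,\infty)$. Set $f(r)=\varphi(\kappa r^{d-1})$ and let $\Psi$ be a primitive of $f$. Then
\[
-f'(t)=t^{d-2}\chi(t),\qquad\chi(t):=-(d-1)\kappa\,\varphi'(\kappa t^{d-1}),
\]
and $\chi$ is non-negative and non-increasing. For $0<c\leq1$ and $q\geq0$, Taylor's formula gives
\begin{equation}\label{taylor}
\psi_c(q):=\Psi(c)+f(c)(cq-c)-\Psi(cq)=c^d\int_1^q(q-t)t^{d-2}\chi(ct)\dd t.
\end{equation}
Write $\psi=\psi_1$. This function is convex, and $\psi(1)=0$. As $\chi(ct)\geq\chi(t)$, we have, both for $q\geq1$ and for $q<1$:
\begin{equation}\label{delta}
\Delta(c,q):=\psi_c(q)-c^d\psi(q)=c^d\int_1^q(q-t)t^{d-2}\big(\chi(ct)-\chi(t)\big)\dd t\geq0.
\end{equation}

Now let $c=\cos\alpha$, and abbreviate $m=m_\theta$, $q=q_\theta(\alpha)$, $x=x_\theta(\alpha)=cq$ and $y=y_\theta(\alpha)$. Applying the definition in (\ref{taylor}) twice:
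\begin{equation}\label{expansion}
\Psi(m)-\Psi(x)=\Psi(1)-\Psi(c)+\Pi+\Delta(c,q)+c^d\psi(q)-\psi(m),
\end{equation}
with the linear term
\[
\Pi=f(1)(m-1)-f(c)(x-c)=f(1)\big((m-x)-(1-c)\big)+\big(f(1)-f(c)\big)(x-c).
\]
By the second expression, $|\Pi|$ is at most a constant times $(m-x)+(1-c)$. This is $\sigma\otimes\mu$-integrable by part 1 of Lemma \ref{identities_lemma}. By the first expression and the same part of the lemma, $\int\Pi\dd\sigma=0$ for every $\alpha$. Hence $\iint\Pi\dd\mu\dd\sigma=0$.

Since $y=c^dq+(1-c^d)\cdot1$, convexity of $\psi$ gives
\begin{equation}\label{absorb}
c^d\psi(q)\geq\psi(y)\geq\psi(m)+\psi'(m)(y-m).
\end{equation}
We insert (\ref{absorb}) into (\ref{expansion}) and integrate with respect to $\mu$. The factor $\psi'(m)$ does not depend on $\alpha$. By part 3 of Lemma \ref{identities_lemma}, the term $\psi'(m)(y-m)$ therefore contributes zero for almost all $\theta$. By part 2, the left-hand side of (\ref{expansion}) contributes $\int_{I_\theta}f(r_\theta(s))\dd s$, and $\Psi(1)-\Psi(c)$ contributes the corresponding integral for the ball. Integrating over $\theta$ as well, we obtain
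\begin{equation}\label{deficit}
2\,\EE f(R_K)\geq2\,\EE f(R_B)+\iint\Delta(\cos\alpha,q_\theta(\alpha))\dd\mu(\alpha)\dd\sigma(\theta).
\end{equation}
Using the same IUR hyperplane for $X$ and $K$, we have $Z_X\leq Z_K$. Lemma \ref{domination_lemma}, (\ref{delta}) and (\ref{deficit}) now yield
\[
\EE\,\varphi(Z_X)\geq\EE f(R_K)\geq\EE f(R_B)=\EE\,\varphi(Z_B).
\]

For general $\varphi$, consider $\varphi_\varepsilon(z)=\int_1^2\varphi(z+\varepsilon t)\dd t$. These functions are convex, non-increasing and in $C^1[0,\infty)$, and they increase to $\varphi$ as $\varepsilon\downarrow0$. As $Z_X$ and $Z_B$ are bounded, monotone convergence completes the proof.
\end{proof}

By (\ref{campbell}), the order carries over to observed areas. If every particle of a system is replaced by a ball of the same mean width, then $N_A$ is unchanged and $F_A$ increases in the increasing concave order.

The pointwise inequality $G_X\geq G_B$ does not hold in general. A flat disc in $\RR^3$ of mean width 2 has radius $4/\pi>1$, so a thin spheroid of mean width 2 has sections larger than any section of the unit ball. However, it does hold on the lower half of the distribution.

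\begin{theorem}[Lower quantiles]\label{quantile_theorem}
Let $d\geq3$, and let $X$ and $B$ be as in Theorem \ref{order_theorem}. Then $G_X(z)\geq G_B(z)$ whenever $G_B(z)\leq1/2$. In particular, the ball has the largest median section among all particles of given mean width.
\end{theorem}

\begin{proof}
Assume again that $K=\conv X$ has mean width 2. We have $\PP(R_B>\cos\alpha)=\sin\alpha$ for $0<\alpha<\pi/2$. By Lemma \ref{domination_lemma}, it suffices to show that $\PP(R_K>\cos\alpha)\leq\sin\alpha$ for $\pi/6\leq\alpha<\pi/2$. Fix such an $\alpha$ and set
\[
w_\theta=\frac{k_\theta(\alpha)+k_\theta(-\alpha)}{2},\qquad s_\theta=\frac{k_\theta(\alpha)-k_\theta(-\alpha)}{2\sin\alpha}.
\]
Then $L_\theta$ is contained in the rhombus $\{(x,s):|x|\cos\alpha+|s-s_\theta|\sin\alpha\leq w_\theta\}$. Hence the set $\{s\in I_\theta:r_\theta(s)>\cos\alpha\}$ has length at most $2(w_\theta-\cos^2\alpha)_+/\sin\alpha$.

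We claim that the positive part may be omitted. Comparing the support functions of $L_\theta$ and the rhombus gives
\[
k_\theta(\beta)\leq s_\theta\sin\beta+\frac{w_\theta}{\sin\alpha}\max\{\tan\alpha,|\sin\beta|\},\qquad\beta\in J.
\]
If $\beta\sim\nu$, then $|\sin\beta|$ has a density proportional to $(1-u^2)^{(d-3)/2}$ on $(0,1)$. This density is non-increasing, so $|\sin\beta|$ is stochastically at most a uniform variable $U$. Moreover, $\EE\max\{t,U\}\leq(1+t^2)/2$ for all $t\geq0$. By (\ref{width}):
\[
1\leq\frac{w_\theta}{\sin\alpha}\cdot\frac{1+\tan^2\alpha}{2}=\frac{w_\theta}{2\sin\alpha\cos^2\alpha}\leq\frac{w_\theta}{\cos^2\alpha}.
\]
This proves the claim. Since $\int w_\theta\dd\sigma=1$, we conclude that
\[
\PP(R_K>\cos\alpha)\leq\int\frac{w_\theta-\cos^2\alpha}{\sin\alpha}\dd\sigma(\theta)=\sin\alpha.\qedhere
\]
\end{proof}

\section{Overestimation of the number of particles}\label{section_count}
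The inequality $W\geq1$ is a special case of Theorem \ref{order_theorem}. To settle the case of equality we keep the remainder in (\ref{deficit}).

\begin{theorem}[Overestimation]\label{count_theorem}
Every particle $X\subset\RR^d$ satisfies $W(X)\geq1$. Equality holds if and only if $X$ is a ball.
\end{theorem}

\begin{proof}
We may assume that $K=\conv X$ has mean width 2 and Steiner point 0. Apply (\ref{deficit}) with $\varphi(z)=(z/\kappa+\varepsilon)^{-1/(d-1)}$. As $\varepsilon\downarrow0$, $f(r)$ increases to $1/r$, and $\chi(t)=(t^{d-1}+\varepsilon)^{-d/(d-1)}$ tends to $t^{-d}$. By (\ref{delta}) and Fatou's lemma:
\[
\liminf_{\varepsilon\downarrow0}\Delta(c,q)\geq(1-c^d)\int_1^q\frac{q-t}{t^2}\dd t=(1-c^d)(q-1-\log q),\qquad0<c<1.
\]
Note that $1-\cos^d\alpha\geq\sin^2\alpha$ and $2\EE(1/R_B)=\pi$. Lemma \ref{domination_lemma} and a second application of Fatou's lemma give
\begin{equation}\label{entropy}
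W(X)\geq W(K)\geq\frac2\pi\,\EE\left(\frac{1}{\rho(K\cap T)}\right)\geq1+\frac1\pi\int\!\!\int_J(q_\theta-1-\log q_\theta)\dd\alpha\dd\sigma(\theta).
\end{equation}
The integrand is non-negative, and it vanishes only where $q_\theta=1$.

Suppose that $W(X)=1$. For almost all $\theta$ we then have $x_\theta(\alpha)=\cos\alpha$ almost everywhere. By (\ref{x_formula}), $(k_\theta-1)/\sin\alpha$ is constant on each of the intervals $(-\pi/2,0)$ and $(0,\pi/2)$. The two constants agree by (\ref{width}). They vanish, because $\int k_\theta(\alpha)\sin\alpha\dd\nu=\int h_K(v)\langle v,\theta\rangle\dd\sigma(v)=0$. Letting $\alpha\uparrow\pi/2$ we find $h_K(\theta)=1$ for almost all $\theta$, so $K$ is the unit ball. Finally, $W(X)=W(K)<\infty$ and $Z_X\leq Z_K$ imply $Z_X=Z_K$ almost surely. Thus $X$ is a closed subset of $K$ of full volume, and $X=K$.
\end{proof}

Together with (\ref{campbell}) and (\ref{apparent}), this answers the question in the introduction.

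\begin{corollary}[Shape-free bounds]\label{bounds_corollary}
For every particle system as in section \ref{section_factor} with $\EE(A)<\infty$:
\[
N_V\leq\frac{N_A}{\sqrt\pi}\,\EE\left(A^{-1/2}\right),\qquad\EE\,\bar b(\Xi)\geq\frac{\sqrt\pi}{\EE(A^{-1/2})},\qquad\EE\,V_3(\Xi)\geq\frac{\sqrt\pi\,\EE(A)}{\EE(A^{-1/2})}.
\]
In each case, equality holds if and only if $\Xi$ is almost surely a ball.
\end{corollary}

The condition $\EE(A)<\infty$ is only used for the third bound. If $N_A$ and $F_A$ can be explained by a system of balls, as in Example \ref{ellipsoid_example}, then every explanation involving other shapes has strictly fewer particles.

\begin{remark}
By (\ref{entropy}), convex particles are still overcounted if $D$ in (\ref{saltykov}) is taken to be the perimeter of the profile divided by $\pi$. A profile of a non-convex particle may consist of several pieces, and counting these separately only increases $N_V^*$. Isotropy cannot be dropped: aligned spheroids with semi-axes $1,1,t$, cut parallel to their equators, give $N_V^*=tN_V$.
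\end{remark}

\section{Stability}\label{section_stability}
We now show that for convex particles in $\RR^3$ the count can only be nearly correct if the particles are nearly balls. The Steiner ball of a convex body $K$ has diameter $\bar b(K)$ and is centered at the Steiner point. Let $\delta(K)$ be the Hausdorff distance between $K$ and its Steiner ball, divided by the radius of this ball.

We need a version of Jackson's approximation theorem on $S^2$. Its standard proof is recalled in Appendix \ref{appendix_proofs}. Norms are taken with respect to $\sigma$, and Lipschitz constants with respect to geodesic distance.

\begin{lemma}\label{jackson_lemma}
There is a constant $C_0\geq1$ with the following property. If $g$ is a Lipschitz function on $S^2$ with spherical harmonic components $Y_0,Y_1,\dots$, then for all integers $N\geq2$:
\[
\|g\|_\infty\leq\sum_{l=0}^N\sqrt{2l+1}\,\|Y_l\|_2+\frac{C_0\Lip(g)}{N}.
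\]
\end{lemma}

\begin{theorem}[Stability]\label{stability_theorem}
There is an absolute constant $c_0>0$ such that every convex body $K\subset\RR^3$ satisfies
\[
W(K)\geq1+c_0\,\delta(K)^2.
\]
The exponent 2 cannot be lowered.
\end{theorem}

\begin{proof}
Let the Steiner ball be the unit ball. Then $g=h_K-1$ has harmonic components $Y_l$ with $Y_0=Y_1=0$, and $\delta:=\delta(K)=\|g\|_\infty$. We may assume that $\delta>0$. Since $0\in K$, we have $h_K(v)\geq\langle p,v\rangle_+$ for every $p\in K$. Integrating over $v$ gives $|p|\leq4$. Hence $0\leq h_K\leq4$ and $\delta\leq3$.

We first reduce to harmonics of bounded degree. Let $v$ and $w$ be orthogonal unit vectors. The one-sided derivative of $h_K$ at $v$ in direction $w$ equals $\langle p,w\rangle$, for some $p\in K$ with $\langle p,v\rangle=h_K(v)$. It satisfies
\[
\langle p,w\rangle^2\leq|p|^2-h_K(v)^2\leq(1+\delta)^2-(1-\delta)_+^2\leq9\delta.
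\]
Therefore $\Lip(g)\leq3\sqrt\delta$. Choose $N=\lceil6C_0/\sqrt\delta\,\rceil$, so that the last term in Lemma \ref{jackson_lemma} is at most $\delta/2$. The Cauchy--Schwarz inequality and $\sum_{l\geq2}(2l+1)/l^3<2$ give
\begin{equation}\label{low_degree}
\sum_{l=2}^Nl^3\|Y_l\|_2^2\geq\frac{\delta^2}{8}.
\end{equation}

Next we bound the integrand in (\ref{entropy}) from below. Write $\alpha=\pi/2-\beta$, and restrict to $1/(2N)\leq\beta\leq1/2$, where $\cos\alpha\geq1/(4N)$. We have $|k_\theta'|\leq3\sqrt\delta$ and $N\sqrt\delta\leq6C_0+2$. By (\ref{x_formula}), almost everywhere in this range:
\[
q_\theta=k_\theta-k_\theta'\tan\alpha\leq4+12N\sqrt\delta\leq C_1:=28+72C_0.
\]
On $[0,C_1]$ we have $q-1-\log q\geq(q-1)^2/(2C_1^2)$. Hence (\ref{entropy}) implies
\begin{equation}\label{quadratic}
W(K)-1\geq\frac{1}{2\pi C_1^2}\int_{1/(2N)}^{1/2}\int\big(q_\theta(\pi/2-\beta)-1\big)^2\dd\sigma(\theta)\dd\beta.
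\end{equation}

Let $P_l$ be the Legendre polynomial of degree $l\geq2$. By the Funk--Hecke formula for averages over circles, the component of degree $l$ of $\theta\mapsto h_\theta(a,b)$ is $\sqrt{a^2+b^2}\,P_l(b/\sqrt{a^2+b^2})\,Y_l$. We may differentiate this with respect to $a$, since the difference quotients of $h_\theta$ are uniformly bounded. It follows that the component of degree $l$ of $\theta\mapsto q_\theta(\alpha)$ is $Q_l(\sin\alpha)Y_l$, where $Q_l(t)=P_l(t)-tP_l'(t)$. By Bessel's inequality, the inner integral in (\ref{quadratic}) is at least $\sum_{l=2}^NQ_l(\cos\beta)^2\|Y_l\|_2^2$.

It remains to estimate $Q_l$. We have $|Q_l(1)|=(l-1)(l+2)/2\geq l^2/2$, and on $[-1,1]$:
\[
|Q_l'(t)|=|tP_l''(t)|\leq P_l''(1)=\frac{l(l+1)}{4}|Q_l(1)|.
\]
For $0\leq\beta\leq1/l$ this gives $|Q_l(\cos\beta)|\geq(1-l(l+1)\beta^2/8)|Q_l(1)|\geq l^2/4$. If $2\leq l\leq N$, the interval $[1/(2l),1/l]$ lies in the range of integration in (\ref{quadratic}), and the integral of $Q_l(\cos\beta)^2$ over it is at least $l^3/32$. With (\ref{low_degree}) we arrive at
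\[
W(K)-1\geq\frac{1}{64\pi C_1^2}\sum_{l=2}^Nl^3\|Y_l\|_2^2\geq\frac{\delta^2}{512\pi C_1^2}.
\]
The spheroids in (\ref{spheroid}) have $\delta(K)\sim\frac23|t-1|$ as $t\to1$, so the exponent is optimal.
\end{proof}

\section{Polyhedral particles}\label{section_polyhedra}
We return to the model (\ref{product}) of similar convex particles in $\RR^3$. Let $A_1,\dots,A_n$ be an iid sample from $F_A$, and regard $N_A$ as known. The empirical version of (\ref{saltykov}) is
\[
\hat N_n=\frac{N_A}{n\sqrt\pi}\sum_{i=1}^nA_i^{-1/2}.
\]
By the strong law of large numbers, $\hat N_n/N_V\to W(K)$ almost surely. The simulations in \cite{JJV2024} use the tetrahedron, the cube and the dodecahedron. For such shapes the limit is infinite, due to small sections near the vertices. To describe the growth of $\hat N_n$, set
\[
\tau(\theta)=\lim_{u\downarrow0}\frac1u\sqrt{\area\left(K\cap T_{\theta,h_K(\theta)-u}\right)}\in(0,\infty],\qquad\gamma(K)=\frac{2}{\sqrt\pi}\int\frac{\mathrm{d}\sigma(\theta)}{\tau(\theta)}.
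\]
The limit exists by Brunn's theorem, which states that the square root of the section area is concave on $I_\theta$. For a polyhedron, $\tau(\theta)$ is finite whenever the supporting plane touches only a vertex. Hence $\gamma(K)>0$ in that case.

\begin{theorem}[Logarithmic growth]\label{polyhedra_theorem}
For every convex body $K\subset\RR^3$ and every size distribution with finite mean, $\hat N_n/(N_V\log n)\to\gamma(K)<\infty$ in probability.
\end{theorem}

\begin{proof}
Let $K$ have diameter $D_0$ and contain a ball of radius $r_0$, and let $0<t<r_0$. By concavity, the set of $s\in I_\theta$ with $\area(K\cap T_{\theta,s})\leq t^2$ consists of two possibly empty intervals at the ends of $I_\theta$. Their lengths divided by $t$ are at most $D_0/r_0$, and tend to $1/\tau(\theta)$ and $1/\tau(-\theta)$ as $t\downarrow0$. Thus $\PP(\sqrt{Z_K}\leq t)/t$ is bounded on $(0,\infty)$ and tends to $\sqrt\pi\gamma(K)/\bar b(K)$. By (\ref{product}) and dominated convergence:
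\[
\lim_{t\downarrow0}\frac{\PP(\sqrt A\leq t)}{t}=\frac{\sqrt\pi\,\gamma(K)}{\bar b(K)\EE(\Lambda)}=\sqrt\pi\,\gamma(K)\frac{N_V}{N_A}.
\]
Hence $\hat N_n/N_V$ is the average of iid variables $\eta_i\geq0$ with $x\PP(\eta_i\geq x)\to\gamma(K)$ as $x\to\infty$. With probability tending to one, none of $\eta_1,\dots,\eta_n$ exceeds $n\log n$. The variable $\min\{\eta_i,n\log n\}$ has mean $(\gamma(K)+o(1))\log n$ and second moment $O(n\log n)$. The average of the truncated variables therefore has variance $O(\log n)$, and Chebyshev's inequality gives the result.
\end{proof}

For the cube we have $\tau(\theta)^{-2}=2|\theta_1\theta_2\theta_3|$, which yields
\[
\gamma(K)=\frac{\sqrt2\,\Gamma(3/4)^3}{\pi^{3/2}\,\Gamma(9/4)}\approx0.41.
\]

\section{Concluding remarks}\label{section_conclusion}
Treating isotropically oriented particles as balls causes an error of known sign: the number of particles comes out too large, and their mean width and mean volume too small. The classical formulas for these quantities thus remain valid as sharp one-sided bounds when nothing is known about the shapes. For polyhedra the bounds are trivial, which supports the use of estimators that take the shape into account, such as the one in \cite{JJV2024}.

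We do not know the largest level that can replace $1/2$ in Theorem \ref{quantile_theorem}. We also leave open whether Theorem \ref{count_theorem} has an affine version. For $d=3$, write $W(K)=\int W_\theta\dd\sigma(\theta)$ with $W_\theta=\int_{I_\theta}(\pi\area(K\cap T_{\theta,s}))^{-1/2}\dd s$. Ellipsoids satisfy $\int W_\theta^{-2}\dd\sigma=1$, and one may ask whether this integral is at most 1 for all convex bodies.

\appendix
\section{Appendix: proofs}\label{appendix_proofs}

\begin{proof}[Proof of Lemma \ref{identities_lemma}]
\emph{Part 1.} If $\theta\sim\sigma$ and, given $\theta$, $u\sim\sigma_\theta$, then $au+b\theta$ is uniform on the sphere of radius $\sqrt{a^2+b^2}$. Hence $\int h_\theta(a,b)\dd\sigma(\theta)=\sqrt{a^2+b^2}$. This gives the statements on $k_\theta$ and $m_\theta$. The functions $h_\theta$ are uniformly Lipschitz, so we may take the right derivative in $a$ under the integral sign. This gives the statement on $x_\theta$.

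\emph{Part 2.} Fix $\theta$ and write $m=m_\theta$. For $0\leq x\leq m$, let $s_+(x)$ and $s_-(x)$ be the largest and the smallest $s$ with $(x,s)\in L_\theta$. Put $\ell_\theta=s_+(m)-s_-(m)\geq0$. The function $s_+$ is concave, non-increasing and continuous on $[0,m]$, and hence absolutely continuous. Wherever $s_+'(x)<0$ we have $r_\theta(s_+(x))=x$. Substituting $s=s_+(x)$ gives
\begin{equation}\label{substitution}
\int_{s_+(m)}^{s_+(0)}\Psi'(r_\theta(s))\dd s=\int_0^m\Psi'(x)|s_+'(x)|\dd x.
\end{equation}
For $0<\alpha<\pi/2$, the number $x_\theta(\alpha)$ is the largest maximizer of the concave function $x\mapsto x\cot\alpha+s_+(x)$ on $[0,m]$. If $s_+$ is differentiable at $x\in(0,m)$, then $x_\theta(\alpha)<x$ is therefore equivalent to $\cot\alpha<|s_+'(x)|$. The set of these $\alpha\in(0,\pi/2)$ has $\mu$-measure $|s_+'(x)|$. By Fubini's theorem, (\ref{substitution}) equals $\int_0^{\pi/2}(\Psi(m)-\Psi(x_\theta))\dd\mu$. The same argument applies to $s_-$ and negative $\alpha$. Adding the interval on which $r_\theta=m$, we find
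\[
\int_{I_\theta}\Psi'(r_\theta(s))\dd s=\int_J\big(\Psi(m_\theta)-\Psi(x_\theta)\big)\dd\mu+\ell_\theta\Psi'(m_\theta).
\]
Now take $\Psi(x)=x$ and integrate over $\theta$. By part 1:
\[
2=\int_J(1-\cos\alpha)\dd\mu+\int\ell_\theta\dd\sigma=2+\int\ell_\theta\dd\sigma.
\]
Hence $\ell_\theta=0$ for almost all $\theta$, which proves part 2.

\emph{Part 3.} Fix $\theta$ with $\ell_\theta=0$ and omit it from the notation. The one-sided derivatives of $k$ at 0 are $s_\pm(m)$. They agree, so $k(\varepsilon)+k(-\varepsilon)=2m+o(\varepsilon)$. By (\ref{x_formula}) and integration by parts:
\begin{align*}
\int_{|\alpha|>\varepsilon}\left(m-x(\alpha)\cos^{d-1}\alpha\right)\dd\mu
&=\frac{2m\cos\varepsilon-(k(\varepsilon)+k(-\varepsilon))\cos^{d-1}\varepsilon}{\sin\varepsilon}\\
&\quad+(d-1)\int_{|\alpha|>\varepsilon}k(\alpha)\cos^{d-2}\alpha\dd\alpha.
\end{align*}
The integrand on the left is non-negative, and the fraction tends to zero as $\varepsilon\downarrow0$. Using (\ref{width}):
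\[
\int_J\left(m-x(\alpha)\cos^{d-1}\alpha\right)\dd\mu=(d-1)\int_J\cos^{d-2}\alpha\dd\alpha.
\]
Applied to the unit ball, this shows that $\int_J(1-\cos^d\alpha)\dd\mu$ has the same finite value. The result follows, since $y-m=(1-\cos^d\alpha)-(m-x\cos^{d-1}\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{jackson_lemma}]
Let $n=\lfloor N/2\rfloor+1$ and consider the Jackson kernel $j(\beta)=(\sin(n\beta/2)/\sin(\beta/2))^4$. It is a non-negative polynomial in $\cos\beta$ of degree $2(n-1)\leq N$. We have $j(\beta)\leq\min\{n,\pi/\beta\}^4$ on $(0,\pi)$ and $j(\beta)\geq(2n/\pi)^4$ on $(0,\pi/n)$. Hence, for an absolute constant $C_0\geq1$:
\[
\int_0^\pi\beta j(\beta)\sin\beta\dd\beta\leq\frac{C_0}{N}\int_0^\pi j(\beta)\sin\beta\dd\beta.
\]
Let $g_N(\theta)$ be the average of $g(v)$ with weight $j(\arccos\langle v,\theta\rangle)$. Then $\|g-g_N\|_\infty\leq C_0\Lip(g)/N$. By the Funk--Hecke formula, $g_N=\sum_{l=0}^N\lambda_lY_l$ with $|\lambda_l|\leq1$. The addition theorem gives $\|Y_l\|_\infty\leq\sqrt{2l+1}\,\|Y_l\|_2$, and the lemma follows.
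\end{proof}

\end{document}
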